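# The Polynomial-Time Rate of Robust Mean Estimation under Coordinate-level Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a polynomial-time algorithm can estimate the mean of a Gaussian supported on the range of a matrix $A\in\mathbb R^{n\times r}$ when an adversary replaces an $\alpha$-fraction of the entries. Liu, Park, Rekatsinas and Tzamos showed that the optimal error with unlimited computation is $\Theta(\alpha n/m_A)$, where $m_A$ measures the redundancy among the rows of $A$. We raise their lower bound for efficient estimators. Unless $\mathsf{NP}=\mathsf{RP}$, the optimal worst-case error in polynomial time is $\alpha n/\lceil m_A/r\rceil$, up to a factor $r^\delta$ for any $\delta>0$. This holds for all polynomially bounded $n$, $m_A$ and $1/\alpha$ below the breakdown point, even when $A$ and the covariance are known. We locate the polynomial-time breakdown point to the same accuracy. For matrices in general position, the lower bound also holds against an adversary with a separate budget for each coordinate.

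## 1 Introduction

Errors in a data set often affect single entries. In high dimension, a small rate of such errors is enough to touch every sample, and estimators that discard whole samples then have nothing left to work with. Dependencies among the coordinates offer a remedy, because the intact entries of a sample may determine the damaged ones.

Liu et al. (2021) quantified this remedy for Gaussian data on a subspace. Their optimal error is nearly attained in polynomial time when the subspace is known and entries are erased. When entries are replaced, their efficient algorithm loses a factor almost linear in the dimension of the subspace, and they asked for algorithms with better guarantees. We show that almost all of this loss is unavoidable.

**Problem Summary** Clean samples have the form $x=Az$, where $A\in\mathbb R^{n\times r}$ has rank $r$ and $z$ is Gaussian. An adversary sees the samples and overwrites an $\alpha$-fraction of all entries. The goal is to estimate the mean of $x$ in Mahalanobis distance. Let $m_A$ be the least number of rows whose deletion lowers the rank of $A$. The main result of Liu et al. (2021, Corollary 2 and Theorem 5) is that the optimal error is $\Theta(\alpha n/m_A)$, as long as this quantity is below a constant.

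**Main Contributions** First, we determine the corresponding rate for efficient estimators. Put
$$\epsilon=\frac{\alpha n}{\lceil m_A/r\rceil}\asymp\min\{r,m_A\}\cdot\frac{\alpha n}{m_A}.$$
Theorem 1 shows that, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time estimator guarantees error $r^{-\delta}\epsilon$. Once $\epsilon\ge r^\delta$, none guarantees even error $2^r$. A simple algorithm attains $O(\epsilon\sqrt{\log(1/\epsilon)})$ for small $\epsilon$. The previous lower bound therefore rises by the factor $r^{-\delta}\min\{r,m_A\}$, and the new bound is tight up to $r^\delta$ and a logarithm. For instance, if $n=2r$ and the rows of $A$ are in general position, unlimited computation tolerates a constant fraction of replaced entries. Polynomial time tolerates only a fraction $r^{-1+o(1)}$.

Second, we prove the local-to-global theorem on which the lower bound rests (Theorem 2). It gives a short list of small linear sketches such that every consistent family of sparse signed measures on the sketches comes from a single sparse global measure. This lets us hide a satisfying assignment in very sparse errors added to a real subspace of almost maximal redundancy. The proof does not use the PCP theorem.

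## 2 Background and Motivation

We recall the statistical model and specify the model of computation.

**Structured Gaussians** The clean data are $N$ independent samples from $\mathcal N(\mu,\Sigma)$, where $\Sigma$ has the same range as $A$ and $\mu$ lies in that range. Error is measured by $\|v\|_\Sigma=(v^\top\Sigma^+v)^{1/2}$, with $\Sigma^+$ the pseudoinverse. The quantity $m_A$ equals the least number of nonzero entries of $Az$ over $z\ne0$, so $1\le m_A\le n-r+1$. The maximum is attained exactly when every $r$ rows are linearly independent. We then say that $A$ is in *general position*.

**Coordinate-level Corruption** We use the two adversaries of Liu et al. (2021). Adversary $\mathcal A_3^\alpha$ may replace any $\alpha nN$ entries. Adversary $\mathcal A_2^\rho$ may replace $\rho N$ entries in each coordinate, so it is the weaker one when $\rho=\alpha$. Both see the clean samples, and neither reveals which entries it changed.

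**Efficient Estimators** An *efficient estimator* is a randomized Turing machine that receives rational $A,\Sigma,\alpha$ and the corrupted samples. It reads as many leading binary digits of the entries as it wishes. Its running time is polynomial in $N$ and in the bit length of $A,\Sigma,\alpha$ and of the integer parts of the entries.

The estimator *has error $\Delta$* on a class of inputs if $\|\hat\mu-\mu\|_\Sigma\le\Delta$ with probability at least $2/3$, for every mean and every strategy of the adversary. This is required whenever $N$ exceeds a fixed polynomial in $1/\alpha$ and the bit length of $A,\Sigma,\alpha$.

**Motivation** Liu et al. (2021) observe that repairing a sample is a sparse recovery problem, which is NP-hard in general. That fact gives no lower bound for estimation. To attain their rate, it suffices to repair the samples with at most $m_A/100$ errors, and the classical hard instances need not lie in this range. A tight lower bound requires hardness with only about $m_A/r$ errors. Against $\mathcal A_2^\rho$, the errors must also be spread evenly over the coordinates. The next section constructs instances with both properties.

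## 3 Computational Analysis

We state the local-to-global theorem, use it to build hard subspaces, and then give the lower bound for Gaussians. The proofs are in the supplementary material.

### 3.1 Local Views of Sparse Measures

Fix a rational $\eta\in(0,1/4)$ and integers $M\ge4$ and $d\ge C\log M$. Here $C$ is a sufficiently large constant, and $\log$ is to base two. Both $C$ and the implied constants may depend on $\eta$. Put
$$G=\mathbb F_2^d,\qquad Y_D=G\times\mathbb F_2^D,\qquad L=2^{(1-\eta/2)d}.$$
A *measure* on a finite set is any real-valued function on it, so negative masses are allowed. It is *$s$-sparse* if its support has at most $s$ elements. Its image under a map $f$ is $f_*\nu(y')=\sum_{f(y)=y'}\nu(y)$.

**Definition 1 (views and systems).** A *view* of $Y_D$ of *width* $k$ is a surjection $v:Y_D\to Y_k$ of the form
$$v(a,b)=(a+\ell b,\;Rb),$$
with $\ell$ and $R$ linear. The elements of its target are its *labels*.

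A *system* is a directed graph whose nodes are views of one space, with an arrow $v\to w$ allowed only if $w=f\circ v$ for some map $f$. Its *size* is the number of nodes and arrows, and its width is the largest width of a node.

A *solution* assigns to each node $v$ a measure $\pi_v$ on its labels, so that $f_*\pi_v=\pi_w$ along every arrow. It is $s$-sparse if every $\pi_v$ is. It is *induced by $\nu$* if $\pi_v=v_*\nu$ for all $v$.

The map $f$ on an arrow is unique and is itself a view. Compositions of views are views. If we specify a view by a map $R$ that is not onto, we identify the image of $R$ with some $\mathbb F_2^k$.

**Definition 2 (loss).** A finite family $(f_e)_{e\in E}$ of maps on a set $Y$ has *loss* $\gamma$ if
$$\mathbb E_{e}\,|f_e(S)|\ge(1-\gamma)|S|\qquad\text{for every }S\subseteq Y\text{ with }|S|\le L.$$
Here the *seed* $e$ is uniform in $E$.

**Lemma 1.** *Let $(f_e)$ have loss $\gamma$.*

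*(a) If $\gamma<1/2$, the only $L$-sparse measure $\nu$ with $(f_e)_*\nu=0$ for all $e$ is zero.*

*(b) The family $(y,y')\mapsto(f_e(y),y')$, with $y'$ in any finite set, has loss $\gamma$.*

*(c) The family $(y_1,\dots,y_t)\mapsto(f_e(y_1),\dots,f_e(y_t))$ has loss $t\gamma$.*

The expanders of Guruswami et al. (2009) supply views of width zero with small loss.

**Lemma 2.** *For $1\le D\le M$, one can compute in expected time $(D+d)^{O(1)}$ a family of $(D+d)^{O(1)}$ linear maps $g_e:\mathbb F_2^D\to G$ such that the family $(a,b)\mapsto a+g_eb$ has loss $10^{-3}(D+d)^{-3}$.*

By Lemma 1(a), these views determine a sparse measure. The following theorem, our main tool for Theorem 1, adds further narrow views whose consistency certifies that such a measure exists.

**Theorem 2 (local to global).** *Let $\mathcal P$ be a list of views of $Y_M$ of width at most $3$. There is a system of width at most $3$ and size at most*
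$$(|\mathcal P|+1)\,M^{O(1)}d^{O(\log d)}$$
*that contains $\mathcal P$, and in which every $2^{(1-\eta)d}$-sparse solution is induced by an $L$-sparse measure on $Y_M$. It can be constructed in expected time polynomial in this size bound.*

The conclusion covers every node, including the auxiliary ones. This matters because one spurious sparse solution on auxiliary nodes would make $m_A$ small.

### 3.2 Hard Structures

We apply Theorem 2 to views that record the clauses of a formula.

**Proposition 1.** *Given a 3-CNF formula in $M$ variables with exactly one satisfying assignment $b^*$, one can compute in expected time $2^{O(d)}$ a rational basis of a subspace $V\subseteq\mathbb R^{n_0}$, rational vectors $(y_a)_{a\in G}$, and rational linear functionals $\lambda_1,\dots,\lambda_M$ with the following properties.*

*(a) We have $n_0\le2^{(1+\eta)d}$, and every nonzero vector of $V$ has more than $2^{(1-\eta)d}$ nonzero entries.*

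*(b) There are $0/1$ vectors $\chi_a\in y_a+V$ with pairwise disjoint supports such that $\lambda_i(\chi_a)=(-1)^{b_i^*}$ for all $a$ and $i$.*

Each of the $2^d$ error patterns $\chi_a$ encodes the whole assignment. Choosing $a$ at random will spread the errors over the coordinates. The next lemma gives the subspace any prescribed dimensions while keeping the errors spread.

**Lemma 3.** *Let $B\in\mathbb Q^{n_0\times r_0}$ and $\theta\ge1/n_0$ be such that $Bz$ has at least $\theta n_0$ nonzero entries for every $z\ne0$. Let $r_0\le r\le n'$. One can sample in polynomial time integer matrices $T$ and $Z$, of sizes $n'\times n_0$ and $n'\times(r-r_0)$, such that:*

- *each row of $T$ has at most $\lceil\theta^{-1}\ln(200n'n_0)\rceil$ nonzero entries;*
- *$[\,TB\mid Z\,]$ is in general position with probability at least $0.98$.*

### 3.3 Polynomial-time Bounds for Gaussians

Call functions $n(r)$, $m(r)$ and $\alpha(r)$ *admissible* if:

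- $n$ and $m$ are integers with $1\le m\le n-r+1$, and $\alpha\in(0,1]$ is rational;
- $n$ and $1/\alpha$ are bounded by a polynomial in $r$;
- all three are computable in time polynomial in $r$.

**Theorem 1 (main result).** *Assume $\mathsf{NP}\ne\mathsf{RP}$. Fix $\delta>0$ and admissible $n,m,\alpha$, and put*
$$\epsilon=\frac{\alpha n}{\lceil m/r\rceil},\qquad \Delta_0=\begin{cases}r^{-\delta}\epsilon&\text{if }\epsilon<r^\delta,\\ 2^r&\text{if }\epsilon\ge r^\delta.\end{cases}$$
*No efficient estimator has error $\Delta_0$ against $\mathcal A_3^\alpha$ for all sufficiently large $r$ and all $A\in\mathbb Q^{n\times r}$ of rank $r$ with $m_A=m$, even when $\Sigma=AA^\top$. If $m=n-r+1$, the same holds against $\mathcal A_2^\alpha$.*

Table 1 compares this with the earlier bounds.

**Table 1.** Error under replacements by $\mathcal A_3^\alpha$, below the respective breakdown points. The notation $\tilde O$ hides a logarithmic factor.

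| Computation | Lower bound | Upper bound |
|---|---|---|
| Unlimited (Liu et al.) | $\Omega(\alpha n/m_A)$ | $O(\alpha n/m_A)$ |
| Polynomial time (Liu et al.) | $\Omega(\alpha n/m_A)$ | $\tilde O(\min\{m_A,r/\ln r\}\,\alpha n/m_A)$ |
| Polynomial time (this paper) | $r^{-\delta}\alpha n/\lceil m_A/r\rceil$ | $\tilde O(\alpha n/\lceil m_A/r\rceil)$ |

Taking $n=2r$ and $m=r+1$ gives the following special case.

**Corollary 1.** *Assume $\mathsf{NP}\ne\mathsf{RP}$, and consider $2r\times r$ matrices in general position under $\mathcal A_2^\rho$, with $\rho$ admissible. No efficient estimator has error $\rho r^{1-\delta}$ for all large $r$. If $\rho\ge r^{-1+\delta}$, none has error $2^r$.*

In this setting, unlimited computation achieves $O(\rho)$. Treating every touched sample as an outlier achieves $\tilde O(\rho r)$ when $\rho r$ is small. In the worst case, then, redundancy improves the polynomial-time guarantee by at most a factor $r^{o(1)}$.

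*Remark* The lower bound of Liu et al. holds for every $A$, whereas Theorem 1 concerns the worst $A$ with given $n$, $r$ and $m_A$. This difference is necessary, since special matrices such as Vandermonde matrices can be decoded efficiently. Our hard matrices have polynomial bit length but may be ill-conditioned.

## 4 Efficient Algorithms

The quantity $\lceil m_A/r\rceil$ has a direct meaning: the rows of $A$ contain at least that many disjoint bases. An estimator can pick one of these bases at random, discard all other coordinates, and run a standard robust estimator on what remains.

**Theorem 3.** *There is an absolute constant $\epsilon_0>0$ and an efficient estimator with error $O(\epsilon\sqrt{\log(1/\epsilon)})$ against $\mathcal A_3^\alpha$ whenever $\epsilon=\alpha n/\lceil m_A/r\rceil\le\epsilon_0$.*

This rate already follows from the algorithms of Liu et al. (2021). We include the short proof to show that Theorem 1 is nearly matched without repairing any sample.

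For erasures with known $A$, Liu et al. (2021, Theorem 6) obtain error $\tilde O(\alpha n/m_A)$ in polynomial time. Erasures and replacements thus have the same information-theoretic rate, while their polynomial-time rates differ by a factor of about $\min\{r,m_A\}$.

## 5 Related Work

**Entry-level Corruption** The model and the information-theoretic rate are due to Liu et al. (2021). Diakonikolas et al. (2025) study linear regression with a budget per coordinate and find that erasures and replacements lead to the same optimal error. Verchand et al. (2026) and Caramanis et al. (2026) prove computational and sample-size lower bounds, respectively, in a different model of missing data.

**Hardness of Robust Estimation** For corruption of whole samples, there are statistical query lower bounds (Diakonikolas et al., 2017) and evidence of hardness based on small-set expansion (Hardt and Moitra, 2013; Hopkins and Li, 2019). Theorem 1 applies to all polynomial-time algorithms, has exactly Gaussian clean data, and assumes only $\mathsf{NP}\ne\mathsf{RP}$.

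**Hardness of Decoding** Arora et al. (1997) proved hardness of approximating nearest codewords by writing label consistency as linear equations, a device we also use. Bhattiprolu et al. (2025) proved hardness of approximating the sparsest vector of a real subspace. Closest to Proposition 1 is the work of Kudria and Luo (2026). They show that decoding within any fixed fraction of the minimum distance is NP-hard under randomized reductions, over every fixed finite field. Our application needs real codes, a fraction $r^{-1+\delta}$, and many disjoint error patterns. The factor $r/\ln r$ in the upper bound goes back to Berman and Karpinski (2002).

**Techniques** Lemma 1(a) is the unique-neighbor argument for expander codes (Sipser and Spielman, 1996). Cheraghchi and Indyk (2017) used the linear form of the expanders of Guruswami et al. (2009) to sketch sparse real functions on $\mathbb F_2^k$. Our proof of Theorem 2 adapts to signed measures the plane test for tensor codes (Ben-Sasson and Sudan, 2006) and the idea of recursive composition (Arora and Safra, 1998). The final reduction combines the standard maximal coupling of two Gaussians with noise flooding, a technique from lattice cryptography.

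## 6 Conclusion

For polynomial-time mean estimation under replacements, the redundancy $m_A$ in the optimal rate becomes $\lceil m_A/r\rceil$, up to a factor $r^{o(1)}$. Determining that remaining factor is open. So is the polynomial-time rate for well-conditioned structures.

## 7 Supplementary Material

This section contains the proofs, in the order in which the statements appear.

### 7.1 Proof of Lemma 1

(a) Suppose the support $S$ of $\nu$ is nonempty. Some seed has $|f_e(S)|>|S|/2$, so some fiber of $f_e$ meets $S$ in exactly one element. The image measure is nonzero there.

(b) Partition $S$ according to $y'$ and add the inequalities for the parts.

(c) Let $S\subseteq Y^t$ with $|S|\le L$. For a prefix $p$ of length less than $t$, let $n_p(y)$ count the elements of $S$ beginning with $(p,y)$, and put $S_{p,j}=\{y:n_p(y)\ge j\}$. In each fiber of $f_e$, select one $y$ maximizing $n_p(y)$. Mark every element of $S$ that begins with $(p,y')$ for an unselected $y'$.

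The number of elements marked on account of $p$ is
$$\sum_{j\ge1}\big(|S_{p,j}|-|f_e(S_{p,j})|\big),$$
whose mean is at most $\gamma\sum_y n_p(y)$. Summing over all prefixes, at most $t\gamma|S|$ elements are marked on average. Two unmarked elements have different images at the first position where they differ. ∎

### 7.2 Proof of Lemma 2

We use Theorem 3.3 of Guruswami et al. (2009) in the following form. Let $P$ be an irreducible polynomial of degree $k$ over $\mathbb F_q$, and let $u,t$ be positive integers. For a polynomial $f$ of degree less than $k$ and $e\in\mathbb F_q$, put
$$\Pi_e(f)=\big((f^{u^i}\bmod P)(e)\big)_{0\le i<t}.$$
Then every set $S$ of at most $u^t$ such polynomials satisfies $\sum_e|\Pi_e(S)|\ge(q-kut)|S|$.

Let $c=\lceil4/\eta\rceil$ and $k=D+d$, and let $Q$ be the least power of two with $Q\ge1000k^5$. Set
$$q=Q^c,\qquad u=Q^{c-1},\qquad t=\lfloor d/\log q\rfloor-2.$$
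Since $\log q=O(\log(M+d))$, a large $C$ ensures $\log q\le d/(3c)$. Then $t\ge1$ and
$$\log u^t\ge(1-1/c)(d-3\log q)\ge(1-2/c)d\ge\log L.$$
So $(\Pi_e)$ has loss $kt/Q\le10^{-3}k^{-3}$.

Restrict $\Pi_e$ to the space $U\cong\mathbb F_2^k$ of polynomials with coefficients in $\mathbb F_2$. Since $u$ is a power of two, $\Pi_e$ is $\mathbb F_2$-linear. Its rank is at most $t\log q\le d-2\log q$.

Choose a uniformly random $d$-dimensional subspace $U'\subseteq U$. A fixed nonzero functional vanishes on $U'$ with probability at most $2^{-d}$. A union bound over the functionals that factor through $\Pi_e$ gives $\Pr[\Pi_e(U')\ne\Pi_e(U)]\le q^{-2}$. Thus equality holds for all $e$ with probability at least $1-1/q$. We check this and resample if it fails.

Identify $U$ with $G\times\mathbb F_2^D$ so that $U'=G\times\{0\}$. Linear algebra gives linear maps $g_e$ with $\Pi_e(g_eb,0)=\Pi_e(0,b)$. Then $\Pi_e(a,b)=\Pi_e(a+g_eb,0)$. The image of any set under $(a,b)\mapsto a+g_eb$ is therefore at least as large as its image under $\Pi_e$. ∎

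### 7.3 Proof of Theorem 2

We start from the identity view and repeatedly replace wide views by systems of narrower ones. We first describe one replacement.

Fix $4\le k\le D\le M$, and take $(g_e)_{e\in E}$ from Lemma 2. By restriction to the first coordinates, these maps also act on shorter vectors, with the same loss. Taking $a=0$ shows that the family $(g_e)$ itself has that loss. Put $\gamma=10^{-3}/D$.

A *cube* is a system on $Y_k$ with a node $v_\sigma$ for each word $\sigma\in(E\cup\{*\})^3$ other than $(*,*,*)$. It has an arrow whenever one star is replaced by a seed. Nodes with two, one and zero stars are called *planes*, *lines* and *points*. We use two kinds of cube.

- **Additive cube.** Split $b=(b_1,b_2,b_3)$ into parts of length at least $\lfloor k/3\rfloor$, and set
$$v_\sigma(a,b)=\Big(a+\sum_{i:\,\sigma_i\ne*}g_{\sigma_i}b_i,\ (b_i)_{i:\,\sigma_i=*}\Big).$$
- **Tensor cube.** Let $h=\lfloor k^{1/3}\rfloor$ and $H=\mathbb F_2^h$. Split $b=(b_0,X)$, where $X\in H^{\otimes3}$ and $b_0$ has length $k-h^3\le6h^2$. With $g_*=\mathrm{id}$, set
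$$v_\sigma(a,b)=\big(a,\ b_0,\ (g_{\sigma_1}\otimes g_{\sigma_2}\otimes g_{\sigma_3})X\big).$$

Both cubes have the following property, also at the word $(*,*,*)$, whose view is the identity:

$$\text{Replacing a given star of a given word by a random seed is a family of maps with loss }\gamma.\tag{1}$$

For the additive cube this is Lemma 1(b). For the tensor cube, the map applies $g_e$ to at most $(D+d)^2$ vectors of $H$ and retains $(a,b_0)$, so parts (b) and (c) apply.

**Lemma 4.** *Let $s$ be a positive integer with $3s\le L$. Every $s$-sparse solution of either cube is induced by a $2s$-sparse measure on $Y_k$.*

*Proof.* Call the planes $(e,*,*)$, $(*,e,*)$ and $(*,*,e)$ *rows*, *columns* and *layers*, respectively. For a given solution, let $w_1,w_2,w_3$ be the average support sizes on these three families.

*Claim.* For every nonzero $L$-sparse solution $\pi$, there are $y\in Y_k$ and $c\ne0$ such that $\pi_v(v(y))=c$ for at least three quarters of the columns $v$.

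The claim implies the lemma. Subtract the solution induced by a mass $c$ at $y$. This lowers $w_2$ by at least $3/4-1/4=1/2$ and enlarges each support by at most one. Initially $w_2\le s$, so after at most $2s$ subtractions the solution is zero. The supports never exceed $3s\le L$, so the claim applies throughout.

We prove the claim in three steps.

*Step 1: a label with few collisions.* Consider a point $p\in E^3$ and one of the three planes through it. A label in the support on that plane *collides* at $p$ if another label in the same support has the same image at $p$. The number of colliding labels is at most twice the difference between the size of the support and the size of its image. Applying (1) twice, this number is at most $4\gamma w_i$ on average over $p$, for the plane in family $i$.

The images of the noncolliding labels of a plane are distinct elements of the support of $\pi_p$. Every element of that support is the image of a label in the support on the layer through $p$. Hence $(1-4\gamma)w_i\le w_3$. It follows that $w_1,w_2\le2w_3$, and that $w_3>0$ because $\pi\ne0$.

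Let $u$ be in the support on the layer $(*,*,e_3)$. Call $(e_1,e_2)$ *bad* for $u$ if the image of $u$ at $p=(e_1,e_2,e_3)$ is the image of a colliding label of one of the three planes. Otherwise call the pair *good*.

For fixed $p$, the number of labels $u$ for which the pair is bad is at most the total number of colliding labels on the three planes. This is because the noncolliding $u$ have distinct images. The average of this total is at most $4\gamma(w_1+w_2+w_3)\le20\gamma w_3$. We may therefore fix $e_3$ and $u$ such that at most a $20\gamma$-fraction of the pairs is bad for $u$. Let $c\ne0$ be the mass of $u$.

*Step 2: matching labels on rows and columns.* Let $(e_1,e_2)$ be good, and let $\bar u$ be the image of $u$ at $p=(e_1,e_2,e_3)$. Then $\pi_p(\bar u)=c$. Each of the three planes therefore has exactly one label above $\bar u$ in its support, and that label has mass $c$.

Any two of these labels have the same image on the line shared by their planes. Indeed, the part of the line's measure above $\bar u$ is the image of each of the two point masses.

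The row label obtained in this way does not depend on the good choice of $e_2$. To see this, note that the label obtained from another choice agrees with $u$ on the line $(e_1,*,e_3)$. It therefore lies above $\bar u$ too, and uniqueness applies. Likewise, the column label does not depend on $e_1$.

*Step 3: a global label.* At least half of the rows form a bad pair with at most a $40\gamma$-fraction of the columns. We choose a set $I$ of such rows.

For the additive cube, $I$ is a single row. For the tensor cube, we choose at most $h$ rows such that the maps $(g_e)_{e\in I}$ have trivial common kernel on $H$. This can be done greedily: the loss bound for the set $\{0,z\}$ shows that a nonzero $z$ is annihilated by fewer than half of the seeds.

Let $J$ be the set of columns that form a good pair with every row of $I$. Then $|J|\ge(1-40\gamma D)|E|\ge3|E|/4$. It remains to find $y$ that maps to the chosen label of every column in $J$.

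In the additive cube, take $b_1,b_2$ from $u$, and take $b_3$ from the label of the row in $I$. Choose $a$ so that $y=(a,b_1,b_2,b_3)$ maps to $u$. The label of a column $e_2\in J$ has the correct $b_1$, since it agrees with $u$ on $(*,e_2,e_3)$. It has the correct $b_3$, since it agrees with the row label on their common line. Agreement with $u$ then determines its $G$-component as well.

In the tensor cube, all chosen labels have the same $(a,b_0)$ as $u$. Write $P_{e_1}$ and $Q_{e_2}$ for the tensor parts of the row and column labels. By Step 2,
$$(\mathrm{id}\otimes g_{e_2}\otimes\mathrm{id})P_{e_1}=(g_{e_1}\otimes\mathrm{id}\otimes\mathrm{id})Q_{e_2}\qquad(e_1\in I,\ e_2\in J).$$
Choose linear maps $\psi_e:G\to H$ with $\sum_{e\in I}\psi_eg_e=\mathrm{id}$, and put
$$X=\sum_{e\in I}(\psi_e\otimes\mathrm{id}\otimes\mathrm{id})P_e.$$
Then $(\mathrm{id}\otimes g_{e_2}\otimes\mathrm{id})X=Q_{e_2}$ for all $e_2\in J$. So $y=(a,b_0,X)$ works. ∎

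Next we attach prescribed views to a cube.

**Lemma 5.** *Let $t\ge1$ views of $Y_k$ of width zero be given. For either choice $k'=\lceil2k/3\rceil$ or $k'=(d+7)k^{2/3}$, one can construct a system that contains them and has width at most $k'$ and size $O(tD|E|^3)$. For integers $1\le s\le L/4$, each of its $s$-sparse solutions is induced by a $2s$-sparse measure.*

*Proof.* Let $v$ be a view of $Y_k$, and let $(f_e)_{e\in E}$ be views of its label space with loss $\gamma$. Suppose that each $f_e\circ v$ factors through the column $(*,e,*)$ of a cube. To *tie* $v$ to the cube, add the nodes $f_e\circ v$, each with an arrow from $v$ and an arrow from its column.

Consider an $s$-sparse solution. By Lemma 4, its restriction to the cube is induced by a $2s$-sparse measure $\nu$. The measure $\pi_v-v_*\nu$ is $3s$-sparse and has image zero under every $f_e$, so it vanishes by Lemma 1(a). Thus $\nu$ also induces the solution on $v$ and on the added nodes.

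*First choice of $k'$.* Take one additive cube. For each prescribed view $a+\ell_1b_1+\ell_2b_2+\ell_3b_3$, add the node
$$v=(a+\ell_1b_1,\ b_2,\ b_3)$$
with an arrow to that view. Tie $v$ to the cube through the maps $(a',b_2,b_3)\mapsto(a'+g_eb_2,b_3)$. All widths are at most $k-\lfloor k/3\rfloor=\lceil2k/3\rceil$.

*Second choice of $k'$.* Take one tensor cube and call it cube $0$. Let $X_1,\dots,X_h$ be the slices of $X$ along its first mode. For each prescribed view $a+\ell_0b_0+\sum_{j=1}^h\ell_jX_j$, make the following additions.

Put $a_j=a+\sum_{i=1}^j\ell_iX_i$, with $a_0=a$. For $1\le j\le h$, add a tensor cube with $a_j$ in place of $a$, and call it cube $j$. For $1\le j\le h$ and $e\in E$, add the node
$$v_{j,e}=\big(a_j,\ b_0,\ X_j,\ (g_e\otimes\mathrm{id}\otimes\mathrm{id})X\big).$$
Since $a_j=a_{j-1}+\ell_jX_j$, replacing $a_j$ by $a_{j-1}$ is an invertible change of its labels.

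For both $i=j-1$ and $i=j$, tie $v_{j,e}$ to cube $i$. The map with seed $e'$ outputs $(a_i,b_0)$ and applies $g_{e'}$ to the last two components along the second mode of $X$. Its composition with $v_{j,e}$ factors through column $e'$ of cube $i$. The family has loss $\gamma$ by Lemma 1(b,c), since $(d+1)h\le(D+d)^2$. Finally, add an arrow from one plane of cube $h$ to the prescribed view, which equals $a_h+\ell_0b_0$.

Given an $s$-sparse solution, let $\nu_j$ be the $2s$-sparse measure on $Y_k$ that induces it on cube $j$. The ties give
$$(v_{j,e})_*\nu_{j-1}=\pi_{v_{j,e}}=(v_{j,e})_*\nu_j\qquad\text{for all }e.$$
Row $e$ of cube $j$ factors through $v_{j,e}$, and the rows have loss $\gamma$ by (1). Since $4s\le L$, Lemma 1(a) gives $\nu_{j-1}=\nu_j$. Hence $\nu_0$ induces the whole solution.

Every node factors through a plane or through some $v_{j,e}$, so its width is at most $6h^2+h^2+dh^2\le k'$. Each prescribed view contributes $O(h|E|^3)$ nodes and arrows. ∎

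**One round** Let $\mathcal S$ be a system of width at most $D$. For each node $v$ and seed $e$, create a new node by composing $v$ with $(a,b)\mapsto a+g_eb$. Call these nodes the *fingerprints* of $v$.

Assign to $v$ its own fingerprints and the fingerprints of every $w$ with an arrow $v\to w$. They all factor through $v$, so they can be regarded as width-zero views of the label space of $v$. Delete the old arrows, and treat each old node as follows.

- If $v$ has width at most $3$, keep it and add arrows to its assigned fingerprints.
- Otherwise, replace $v$ by the system of Lemma 5 for its assigned fingerprints, composed with $v$.

Call the result $\mathcal S'$. Its size is at most $O(D|E|^4)=(D+d)^{O(1)}$ times that of $\mathcal S$.

Take an $s$-sparse solution of $\mathcal S'$ with $4s\le L$. For each old node $v$, there is a $2s$-sparse measure $\nu_v$ on its labels that induces the solution on the part built for $v$, including the assigned fingerprints.

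For an old arrow $v\to w$ with $w=f\circ v$, the measures $f_*\nu_v$ and $\nu_w$ have the same image on every fingerprint of $w$. They are equal by Lemma 1(a). Thus $(\nu_v)$ is a $2s$-sparse solution of $\mathcal S$. Any global measure that induces it also induces the given solution of $\mathcal S'$.

**Iteration** Start with the identity view of $Y_M$ and arrows from it to the members of $\mathcal P$. Every solution of this system is induced by its measure on the identity node. The members of $\mathcal P$ are kept in every round.

While the width bound $D$ exceeds $(d+7)^6$, use the second choice in Lemma 5. It lowers $D$ to at most $D^{5/6}$. There are $O(\log\log M)$ such rounds, and together they multiply the size by at most $\prod_{j\ge0}M^{O((5/6)^j)}=M^{O(1)}$.

Then use the first choice until the width is at most $3$. This takes $O(\log d)$ rounds and multiplies the size by $d^{O(\log d)}$.

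Since $d\ge\log M$, the total number of rounds is $K=O(\log d)$. For large $C$, we have $2^{K+1}2^{(1-\eta)d}\le L$. A $2^{(1-\eta)d}$-sparse solution of the last system can therefore be lifted through all the rounds, and it is induced by an $L$-sparse measure. ∎

### 7.4 Proof of Proposition 1

Take $(g_e)$ from Lemma 2 with $D=M$. Let $\mathcal P$ consist of the following views of $Y_M$:

- the *root* view $a$;
- the views $(a,b_i)$ for $1\le i\le M$;
- the views $(a+g_eb,\ b_S)$, for every seed $e$ and every clause, where $S$ is the set of variables of the clause.

There are $O(M^3)$ distinct clauses, so $|\mathcal P|=(M+d)^{O(1)}$. Apply Theorem 2. For large $C$, the system has at most $2^{\eta d}/8$ nodes, each with at most $8\cdot2^d$ labels. Its solutions therefore form a subspace of $\mathbb R^{n_0}$ with $n_0\le2^{(1+\eta)d}$.

Let $W$ be the space of solutions in which each clause view gives mass zero to every label violating its clause. Let $V\subseteq W$ consist of those whose root measure is zero. Both spaces are defined by explicit linear equations with coefficients $0,\pm1$.

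(a) Suppose $\pi\in V$ has at most $2^{(1-\eta)d}$ nonzero entries. Then it is induced by an $L$-sparse measure $\nu$.

Fix a clause and its violating pattern $\tau$. The restriction of $\nu$ to $\{b_S=\tau\}$ has image zero under every map $a+g_eb$. It vanishes by Lemma 1(a). Hence $\nu$ is supported on $G\times\{b^*\}$. The root view is injective on this set and the root measure is zero, so $\nu=0$ and $\pi=0$.

(b) Let $\chi_a\in W$ be induced by the unit mass at $(a,b^*)$. At a node with maps $\ell,R$, it is the indicator of the label $(a+\ell b^*,Rb^*)$. The supports for different $a$ are therefore disjoint.

By Gaussian elimination, compute some $y_a\in W$ whose root measure is the unit mass at $a$. Such a vector exists because $\chi_a$ is one, and $\chi_a-y_a\in V$. Finally, put
$$\lambda_i(\pi)=\sum_{a'\in G}\big(\pi_v(a',0)-\pi_v(a',1)\big),$$
where $v$ is the view $(a,b_i)$. Then $\lambda_i(\chi_a)=(-1)^{b_i^*}$. ∎

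### 7.5 Proof of Lemma 3

Let $w=\lceil\theta^{-1}\ln(200n'n_0)\rceil$. For each $i\le n'$, form a set $J_i$ from $w$ independent uniform row indices of $B$.

Suppose that for some $1\le j\le r_0$, some $j$ of these sets together index rows of rank less than $j$. All those rows then lie in the span of $j-1$ rows of $B$. Any fixed such span is orthogonal to a nonzero $z$, so it omits at least $\theta n_0$ rows. The probability of this event is therefore at most
$$\sum_{j\ge1}(n')^jn_0^{j-1}(1-\theta)^{wj}\le\sum_{j\ge1}200^{-j}<0.01.$$

Assume the event does not occur. Rado's theorem (1942) states that a finite family of finite sets of vectors has linearly independent representatives if the union of any $j$ of the sets has rank at least $j$. Hence any $r_0$ of the sets $J_i$ have representatives that form a basis.

Treat the entries $T_{ij}$ with $j\in J_i$, and all entries of $Z$, as variables. Set the other entries of $T$ to zero. Every $r\times r$ minor of $[\,TB\mid Z\,]$ is then a nonzero polynomial. To see this, let $T$ select independent representatives on $r_0$ of the rows of the minor, and let $Z$ be zero on those rows and the identity on the others.

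There are at most $2^{n'}$ minors, each of degree at most $r$. Choose the variables independently and uniformly from $\{1,\dots,100r2^{n'}\}$. By the Schwartz–Zippel lemma, all minors are nonzero with probability at least $0.99$. ∎

### 7.6 Proof of Theorem 1

Suppose that such an estimator exists. We use it to find, in randomized polynomial time, the satisfying assignment $b^*$ of any 3-CNF formula that has exactly one. By Valiant and Vazirani (1986), an algorithm for this task implies $\mathsf{NP}=\mathsf{RP}$.

Decreasing $\delta$ only increases $\Delta_0$, so assume that $\delta<1$ is rational. Put $\eta=\delta/4$. For a formula in $M$ variables, let $r$ be a sufficiently large fixed power of $M$, and set
$$d=\lfloor\log r/(1+\eta)\rfloor.$$
Then $d\ge C\log M$, and Proposition 1 applies with $n_0\le r$. We may assume that $M$ is large.

It suffices to compute each $\beta=(-1)^{b_i^*}$ with probability at least $0.6$. Independent repetitions and majority votes then recover $b^*$. Fix $i$ and write $\lambda=\lambda_i$. If $\lambda$ vanishes on $V$, then $\beta=\lambda(y_a)$ and we are done. Assume it does not.

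**The matrix** Compute a basis matrix $B$ of $V$ whose first column $u$ has $\lambda(u)=1$ and whose other columns lie in $\ker\lambda$. Put $y'_a=\lambda(y_a)u-y_a$. Then $y'_a+\chi_a\in V$ and $\lambda(y'_a+\chi_a)=\beta$. So the first coefficient of $y'_a+\chi_a$ in the basis $B$ is $\beta$.

Apply Lemma 3 with $\theta=\max\{2^{-2\eta d},1/n_0\}$ and $n'=m+r-1$. Condition on its success, and append $n-n'$ zero rows to $T$ and $Z$. The matrix $A'=[\,TB\mid Z\,]$ then has rank $r$ and $m_{A'}=n'-r+1=m$. For some $\omega_a\in\mathbb Q^{r-1}$,
$$Ty'_a=A'(\beta,\omega_a)-T\chi_a.$$
The vectors $\omega_a$ are unknown. Since $\chi_a$ has $0/1$ entries, Cramer's rule gives a computable bound $\|\omega_a\|_2\le\Gamma=2^{\mathrm{poly}(r)}$.

Choose a rational $\Delta\in(\Delta_0,2\Delta_0]$ of polynomial bit length. Put
$$\Lambda=2^r(\Delta+1)\Gamma,\qquad A=A'\operatorname{diag}(1,\Lambda,\dots,\Lambda),\qquad\Sigma=AA^\top.$$
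Then $m_A=m$, and
$$Ty'_a=A(\beta,\omega_a/\Lambda)-T\chi_a.\tag{2}$$

The vectors $\chi_a$ have disjoint supports, and each row of $T$ has $O(2^{2\eta d}\log r)$ nonzero entries. For every coordinate $j$ and uniform $a\in G$, it follows that
$$\Pr_a[(T\chi_a)_j\ne0]=O\big(2^{-(1-2\eta)d}\log r\big)=O(r^{-1+3\eta}\log r)\le\tfrac18r^{-1+\delta}.\tag{3}$$

**The samples** Choose $N=\mathrm{poly}(r)$ to be at least $r/\alpha^2$ and at least the sample size the estimator requires. Generate each of $N$ samples independently as follows.

1. Draw independent $\xi\sim\mathcal N(\Delta,1)$ and $\zeta\sim\mathcal N(0,I_{r-1})$.
2. With probability $\min\{1,e^{-2\Delta\xi}\}$, output $A(\xi,\zeta)$.
3. Otherwise, draw $a\in G$ uniformly and output $\xi\,Ty'_a+A(0,\zeta)$.

This procedure uses neither $\beta$ nor $\chi_a$. By (2), the output of step 3 equals
$$A\big(\beta\xi,\ \zeta+\xi\omega_a/\Lambda\big)-\xi\,T\chi_a.$$
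Define the *ideal* procedure by deleting the shift $\xi\omega_a/\Lambda$. Conditionally on $\xi$, $a$ and the branch taken, this changes the law of the output by at most $|\xi|\Gamma/\Lambda$ in total variation. The laws of the real and ideal data sets are therefore within $N2^{-r}=o(1)$ of each other.

**The ideal data are a legal input** Let $\phi_{\pm1}$ be the densities of $\mathcal N(\pm\Delta,1)$. In the ideal procedure, the first latent coordinate is $\xi$ in step 2 and $\beta\xi$ in step 3. Since $e^{-2\Delta\xi}=\phi_{-1}(\xi)/\phi_1(\xi)$, its density is
$$\min\{\phi_1,\phi_{-1}\}+(\phi_\beta-\phi_{-\beta})_+=\phi_\beta.$$
The other latent coordinates are standard Gaussian and independent of it. An ideal output is thus an exact sample from $\mathcal N(\mu,\Sigma)$ with $\mu=A(\beta\Delta,0,\dots,0)$, from which $\xi\,T\chi_a$ is subtracted in step 3.

Step 3 occurs with probability at most $\min\{1,\Delta\}$. In both cases of the definition of $\Delta_0$, this is at most $2r^{-\delta}\epsilon$. By (3), each coordinate of a sample is changed with probability at most $\epsilon/(4r)$. Only the first $n'$ coordinates are ever changed.

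Put $\rho=\alpha n/n'\ge\alpha$. Since $n'\le2r\lceil m/r\rceil$, we have $\epsilon/(4r)\le\rho/2$. By Hoeffding's inequality, no coordinate is changed more than $\rho N$ times, except with probability $ne^{-N\alpha^2/2}=o(1)$. The total number of changes is then at most $\rho n'N=\alpha nN$, which is the budget of $\mathcal A_3^\alpha$. If $m=n-r+1$, then $\rho=\alpha$, and the budget of $\mathcal A_2^\alpha$ is respected as well.

An adversary can draw these changes from their conditional law given the clean samples, and make no change if they exceed its budget. The resulting legal input is within total variation $o(1)$ of our generated data.

**Finite precision** The estimator reads at most $t=\mathrm{poly}(r)$ fractional digits of each entry, outside an event of probability $o(1)$ on which some Gaussian is exceptionally large. Every generated entry is one of polynomially many linear forms in $(\xi,\zeta)$, whose rational coefficients have polynomial bit length.

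Each such form is either identically zero or Gaussian with variance at least $2^{-\mathrm{poly}(r)}$. For a large enough polynomial $t'$, with probability $1-o(1)$ no nonzero form in any sample falls within $2^{-t'}$ of a multiple of $2^{-t}$. Also, the probability in step 2 is a $2\Delta$-Lipschitz function of $\xi$. Sampling the Gaussians and the coin to polynomially many digits therefore reproduces all the digits read, up to total variation $o(1)$.

**Reading the bit** Since $\Sigma=AA^\top$, we have $\|v\|_\Sigma=\|A^+v\|_2$. If $\|\hat\mu-\mu\|_\Sigma\le\Delta_0<\Delta$, then the first coordinate of $A^+\hat\mu$ has sign $\beta$. Allowing for the failure of Lemma 3, we obtain $\beta$ with probability at least $2/3-0.02-o(1)\ge0.6$. ∎

### 7.7 Proof of Theorem 3

Put $t=\lceil m_A/r\rceil$. Deleting at most $(t-1)r<m_A$ rows leaves the rank of $A$ equal to $r$. We can therefore find greedily $t$ disjoint sets of $r$ linearly independent rows. Choose one such set $I$ uniformly at random after the adversary has acted.

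The expected number of corrupted entries in the coordinates $I$ is at most $\alpha nN/t=\epsilon N$. By Markov's inequality, with probability at least $0.9$ at most $10\epsilon N$ samples are corrupted on $I$.

The map $x\mapsto\Sigma_{II}^{-1/2}x_I$ is an isometry from the range of $A$, with the norm $\|\cdot\|_\Sigma$, onto Euclidean $\mathbb R^r$. It sends the clean samples to Gaussian samples with identity covariance.

Diakonikolas et al. (2019) give a polynomial-time algorithm for estimating the mean of such a Gaussian when a sufficiently small fraction $\epsilon'$ of the samples is adaptively replaced. From $\mathrm{poly}(r/\epsilon')$ samples, it achieves Euclidean error $O(\epsilon'\sqrt{\log(1/\epsilon')})$ with probability at least $0.9$. Apply it with $\epsilon'=10\epsilon$ and invert the isometry. The total success probability is at least $0.8$, and polynomially many digits suffice for both linear maps. ∎
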